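Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# ON THE COMPLEXITY OF FIRST-ORDER METHODS FOR THE MINIMAX PROBLEM

**Abstract.** Let φ be the maximum of N nonconvex functions with bounded, Lipschitz Hessians and bounded pairwise differences of gradients. We determine how many first-order oracle calls a deterministic method needs, in unrestricted dimension, to find a point at which a convex combination of the σ-active gradients has norm at most ε. For N ≥ ε⁻⁸ the answer is, up to a factor (ln(N/ε))^{1/6}, of order ε⁻² for ε² ≤ σ ≤ ε, of order ε^{−3/2}σ^{−1/2} for ε ≤ σ ≤ √ε, and of order ε^{−7/4} for √ε ≤ σ ≤ 1. The upper bound holds for every N, and for Lipschitz families indexed by a finite-dimensional compact set.

**§ 1.** Let $f_1,\dots,f_N$ be twice differentiable on $E_n$, and put $\varphi(X)=\max_i f_i(X)$. Fix positive numbers $L,M,G,\Delta$ and suppose that, for all $i,j,X,Z$,

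$$\|\nabla^2f_i(X)\|\le L,\quad \|\nabla^2f_i(X)-\nabla^2f_i(Z)\|\le M\|X-Z\|,\quad \|\nabla f_i(X)-\nabla f_j(X)\|\le G,\tag{1}$$

and that $\varphi(0)-\inf\varphi\le\Delta$. No convexity or nondegeneracy is assumed. Following Demyanov [1], put

$$R_\sigma(X)=\{i\mid \varphi(X)-f_i(X)\le\sigma\},\qquad \Psi_\sigma(X)=\min_{\|g\|\le1}\ \max_{i\in R_\sigma(X)}(\nabla f_i(X),g).\tag{2}$$

The functions with $i\in R_\sigma(X)$ are called *σ-active*. We call $X$ an *(ε, σ)-stationary point* if $\Psi_\sigma(X)\ge-\varepsilon$. Equivalently, some probability vector $\nu$ supported on $R_\sigma(X)$ satisfies $\|\sum\nu_i\nabla f_i(X)\|\le\varepsilon$.

One *call* returns the values and gradients of all the $f_i$ at a point. Other computations are not counted. Let $T(\varepsilon,\sigma,N)$ be the least number of calls with which a deterministic method finds an (ε, σ)-stationary point for every $n$ and every such family of at most $N$ functions.

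In [1] the enlarged sets $R_\sigma$ serve to prevent descent from stalling at a nonstationary point, and no rate is given. The linearization method [2] needs $O(\varepsilon^{-2})$ calls [3, 4]. For a single function the exponent can be lowered to 7/4 [5–7], and the same is true under bounds on the variables [8]. A lower bound with exponent 12/7 is proved in [9]; to my knowledge it is raised to 7/4 in [10]. Applying these smooth methods to an exponential smoothing of φ gives about $\varepsilon^{-7/4}/\sigma$ calls, which is worse than $\varepsilon^{-2}$ for $\sigma<\varepsilon^{1/4}$. The bounds for nonconvex–concave problems, such as [11], concern a different oracle, in which the inner maximization also costs calls.

Put

$$H(\varepsilon,\sigma)=\begin{cases}\varepsilon^{-2},&\varepsilon^2\le\sigma\le\varepsilon,\\ \varepsilon^{-3/2}\sigma^{-1/2},&\varepsilon\le\sigma\le\sqrt\varepsilon,\\ \varepsilon^{-7/4},&\sqrt\varepsilon\le\sigma\le1.\end{cases}$$

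**Theorem 1.** *There are positive $c,C,\varepsilon_0$, depending only on $L,M,G,\Delta$, such that for $\varepsilon\le\varepsilon_0$ and $\varepsilon^2\le\sigma\le1$*

$$T(\varepsilon,\sigma,N)\le C\,H(\varepsilon,\sigma)\,(\ln(N/\varepsilon))^{1/6}\quad\text{for every }N,$$

$$T(\varepsilon,\sigma,N)\ge c\,H(\varepsilon,\sigma)\quad\text{for }N\ge\varepsilon^{-8}.$$

Thus the enlargement of the active set determines how fast a first-order method can be. While $\Psi_\sigma<-\varepsilon$, a step along the minimizing direction in (2) lowers φ by an amount of order $\min(\varepsilon^2,\varepsilon\sigma)$. By Theorem 1 this simple descent is optimal at $\sigma=\varepsilon$. At $\sigma=\sqrt\varepsilon$ the nonsmooth problem is, up to the logarithm, no harder than the smooth one.

The method is given in § 2, the upper bound and its consequences in § 3, and the lower bound in § 4.

**§ 2.** We allow a constraint $X\in\Omega_1$, where $\Omega_1$ is closed, convex and contains the origin. Let $\varepsilon,\sigma,\rho>0$, and put

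$$\tau=2^{10}L^2\rho^3/\varepsilon,\qquad \Lambda=\ln\frac{2^{22}NL^2}{M\varepsilon}.$$

Suppose that

$$\varepsilon/L\le\rho\le\sqrt{\varepsilon/M},\qquad \sigma\ge4G\rho,\qquad\sigma\ge4\tau\Lambda.\tag{3}$$

Put $K=\lceil\sqrt{2L\rho/\varepsilon}\,\rceil$, $V=\rho/(4K)$ and $\delta=LV^2/16$. Then

$$2^{-11}\varepsilon\rho\le\delta\le2^{-9}\varepsilon\rho,\qquad \frac{L^2\rho^4}{2\tau}\le\delta,\qquad \frac{MKV^3}{6}\le\delta.\tag{4}$$

The last inequality uses $M\rho\le\varepsilon/\rho\le L$. For a set of indices $I$ write $\Phi_I(X)=\tau\ln\sum_{i\in I}e^{f_i(X)/\tau}$, and write $\Phi$ when $I$ contains all indices.

The method proceeds in rounds, the first of which begins at the origin. Suppose that a round begins at $X_0\in\Omega_1$. Take $I=R_{\sigma/2}(X_0)$ and, with all sums over $I$, put

$$\lambda_i=e^{(f_i(X_0)-\Phi_I(X_0))/\tau},\qquad p(z)=\sum\lambda_i\,[f_i(X_0+z)-f_i(X_0)],$$

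$$b_i=\nabla f_i(X_0)-\nabla p(0),\qquad g(z)=\frac\tau4\ln\sum\lambda_ie^{4(b_i,z)/\tau}.$$

Let $\nu(z)$ be the probability vector proportional to $\lambda_ie^{4(b_i,z)/\tau}$. The function $g$ is convex, $g(0)=0$, and

$$\nabla g(z)=\sum(\nu_i(z)-\lambda_i)\,b_i=\sum(\nu_i(z)-\lambda_i)\nabla f_i(X_0).$$

Starting from $z_{-1}=z_0=0$, compute for $t=0,\dots,K-1$

$$z_{t+1}=\arg\min_{X_0+z\in\Omega_1}\Big\{g(z)+(\nabla p(z_t),z)+\frac L2\|z-2z_t+z_{t-1}\|^2\Big\}.\tag{5}$$

The round ends in one of three ways.

1. If $\|z_1\|>V$, the next round begins at $X_0+Vz_1/\|z_1\|$.
2. Otherwise, as soon as $\Phi_I(X_0+z_t)\le\Phi_I(X_0)-\delta$ for some $t\le K$, the next round begins at $X_0+z_t$.
3. If neither happens, the method stops and returns

$$\bar X=X_0+\bar z,\quad \bar z=\sum_{t=0}^{K-1}w_tz_t,\quad \bar\nu=\sum_{t=0}^{K-1}w_t\,\nu(z_{t+1}),\quad w_t=\frac{2(K-t)}{K(K+1)}.$$

Restarted momentum with averaging is taken from [6, 7]. Exponential weights frozen in a ball are used for convex problems in [12]. The additional device here is that $g$ is smoothed with parameter $\tau/4$, whereas progress is measured with parameter τ. Because of this difference, a large change of the multipliers forces a decrease of $\Phi_I$.

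**Theorem 2.** *Under (1) and (3) the method stops after*

$$O\Big(\sqrt{L\rho/\varepsilon}\,\Big(1+\frac{\Delta+\sigma}{\varepsilon\rho}\Big)\Big)$$

*calls, with an absolute constant. At each call it uses only σ-active functions. The vector $\bar\nu$ is supported on $R_\sigma(\bar X)$, and*

$$\Big(\sum\bar\nu_i\nabla f_i(\bar X),\,Z-\bar X\Big)\ge-\varepsilon\|Z-\bar X\|-L\rho^2\quad\text{for all }Z\in\Omega_1,\tag{6}$$

$$\sum\bar\nu_i\,[\varphi(\bar X)-f_i(\bar X)]\le\tau\ln N+L\rho^2+\frac{2\sigma\varepsilon}{L\rho}.\tag{7}$$

*In particular, if $\Omega_1=E_n$, then $\bar X$ is (ε, σ)-stationary.*

*Proof.* Put $P=p+g$ and $v_t=z_t-z_{t-1}$.

1°. We first show that

$$\Phi_I(X_0+z)-\Phi_I(X_0)\le P(z)-\frac\tau{16}\|\nu(z)-\lambda\|_1^2+\frac{L^2\|z\|^4}{4\tau}.\tag{8}$$

Write $f_i(X_0+z)-f_i(X_0)=p(z)+(b_i,z)+r_i$. The numbers $r_i$ have λ-mean zero and lie in an interval of length $L\|z\|^2$. By the Cauchy–Schwarz inequality, the left side of (8) is at most

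$$p(z)+\frac\tau2\ln\sum\lambda_ie^{2(b_i,z)/\tau}+\frac\tau2\ln\sum\lambda_ie^{2r_i/\tau}.$$

By Hoeffding's lemma the last term is at most $L^2\|z\|^4/(4\tau)$. The middle term equals $g(z)+\frac\tau2\ln\beta$, where $\beta=\sum\sqrt{\lambda_i\nu_i(z)}$. Cauchy–Schwarz also gives $\|\nu(z)-\lambda\|_1^2\le4(1-\beta^2)\le-8\ln\beta$. This proves (8).

2°. The optimality condition in (5) is

$$L(v_{t+1}-v_t)+\nabla p(z_t)+\nabla g(z_{t+1})+\xi_{t+1}=0,\tag{9}$$

where $\xi_{t+1}$ is an outward normal to $\Omega_1$ at $X_0+z_{t+1}$. Multiply (9) by $v_{t+1}+v_t=z_{t+1}-z_{t-1}$, use the convexity of $g$ and $\Omega_1$, and sum over $0\le t<s$. This gives

$$L\|v_s\|^2+g(z_s)+g(z_{s-1})+\sum_{t=1}^{s-1}(\nabla p(z_{t-1})+\nabla p(z_t),v_t)+(\nabla p(z_{s-1}),v_s)\le0.\tag{10}$$

By the trapezoid rule, the $t$-th term of the sum differs from $2[p(z_t)-p(z_{t-1})]$ by at most $M\|v_t\|^3/6$. The last term is at least $p(z_s)-p(z_{s-1})-L\|v_s\|^2/2$. Hence

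$$P(z_s)+P(z_{s-1})+\frac L2\|v_s\|^2\le\frac M6\sum_{t<s}\|v_t\|^3.\tag{11}$$

3°. Suppose that $\|z_1\|>V$, and put $z=Vz_1/\|z_1\|$. By (10) with $s=1$ and the convexity of $g$,

$$P(z)\le-LV\|z_1\|+LV^2/2\le-8\delta.$$

By (8) and (4), $\Phi_I$ decreases by more than δ.

Suppose now that $\|z_1\|\le V$. We show by induction that, as long as rule 2 has not applied at $z_1,\dots,z_s$,

$$\|v_s\|\le V,\qquad \|\nu(z_s)-\lambda\|_1\le\frac{\varepsilon}{L\rho}.\tag{12}$$

Assume this for the smaller indices. Proximal maps are nonexpansive, so $\|v_s\|\le3\|v_{s-1}\|+\|v_{s-2}\|\le4V$ for $s\ge2$. Thus $\|z_s\|\le\rho$, whether or not the rule applies at $z_s$. If it does not, add the inequalities (8) for $z_s$ and $z_{s-1}$, and use (11) and (4):

$$\frac L2\|v_s\|^2+\frac\tau{16}\|\nu(z_s)-\lambda\|_1^2\le4\delta.$$

This implies (12).

4°. Every point visited in a round is therefore within ρ of $X_0$. In this ball each difference $f_i-f_j$ stays within $G\rho\le\sigma/4$ of its value at $X_0$. So the functions from $I$ remain σ-active, and all others lie at least $\sigma/4$ below $\max_{i\in I}f_i$. By (3) and (4),

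$$0\le\Phi-\Phi_I\le\tau Ne^{-\sigma/(4\tau)}\le\delta/2$$

in the ball. Each round except the last thus lowers Φ by at least $\delta/2$. Since $\varphi\le\Phi\le\varphi+\sigma$, there are at most $1+2(\Delta+\sigma)/\delta$ rounds. Each takes at most $K+1$ calls.

5°. In the last round (12) holds for all $s\le K$, so $\|z_s\|\le\rho/4$. We have

$$\Big\|L\sum w_t(v_{t+1}-v_t)\Big\|=\frac{2L\|z_K\|}{K(K+1)}\le\frac\varepsilon4,\qquad \Big\|\sum w_t\nabla p(z_t)-\nabla p(\bar z)\Big\|\le\frac{M\rho^2}{32}\le\frac\varepsilon{32},$$

$$\Big\|\sum w_t\nabla g(z_{t+1})-\sum_i(\bar\nu_i-\lambda_i)\nabla f_i(\bar X)\Big\|\le L\|\bar z\|\,\|\bar\nu-\lambda\|_1\le\frac\varepsilon4.$$

Averaging (9) with the weights $w_t$ therefore gives

$$\Big\|\sum_i\bar\nu_i\nabla f_i(\bar X)+\sum w_t\xi_{t+1}\Big\|\le\varepsilon.$$

To obtain (6), it remains to show that $(\xi_{t+1},Z-\bar X)\le L\rho^2$. By (8), $P(z_s)\ge-3\delta/2$ for all $s$. By (11) it follows that $P(z_s)\le5\delta/2$. The function $P+L\|z\|^2/2$ is convex, so $P(\bar z)\le5\delta/2+L\rho^2/32$. Now use (9), the convexity of $g$, and the Taylor expansion of $p$ at $z_t$:

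$$(\xi_{t+1},Z-\bar X)\le(\xi_{t+1},z_{t+1}-\bar z)\le LV\rho+P(\bar z)-P(z_{t+1})+\frac{L\rho^2}8+\frac{LV^2}2\le L\rho^2.$$

6°. By Jensen's inequality, $\tau\ln\lambda_i+(b_i,z)\le g(z)$. Also $f_i(X_0)-\sum_j\lambda_jf_j(X_0)\le\tau\ln\lambda_i+\tau\ln N$. The maximum at $\bar X$ is attained in $I$, so

$$\varphi(\bar X)-\sum\lambda_jf_j(\bar X)\le\tau\ln N+g(\bar z)+L\rho^2.$$

By convexity and (12),

$$g(\bar z)\le\max_t\,(\nabla g(z_t),z_t)\le\frac{G\varepsilon}{4L}\le\frac{\sigma\varepsilon}{L\rho}.$$

Replacing λ by $\bar\nu$ costs at most $\sigma\|\bar\nu-\lambda\|_1$. This proves (7). ∎

**§ 3.** We prove the upper bound in Theorem 1.

First recall the linearization step [2]. Let $z$ minimize $\max_i[f_i(X)+(\nabla f_i(X),z)]+L\|z\|^2$. Then $\varphi(X+z)\le\varphi(X)-L\|z\|^2/2$, and the multipliers of this problem show that $X+z$ is $(3L\|z\|,\,L\|z\|^2)$-stationary. Hence $T=O(\varepsilon^{-2})$ whenever $\sigma\ge\varepsilon^2$.

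For $\sigma\ge\varepsilon$ take

$$\rho=c_1\min\{\sqrt\varepsilon,\ \sigma,\ (\varepsilon\sigma/\Lambda)^{1/3}\}.$$

If $c_1$ is small, all conditions (3) hold except possibly $\rho\ge\varepsilon/L$. If that condition also holds, Theorem 2 gives $T=O(\varepsilon^{-3/2}\rho^{-1/2})$. If it fails, the linearization method gives the same bound. Finally, $\rho\ge c_1\Lambda^{-1/3}\min\{\sqrt\varepsilon,\sigma\}$. The upper bound follows.

**Remark 1.** The logarithmic factor is absent when $\sigma\le\sqrt{\varepsilon/\Lambda}$ and when $\sigma\ge\Lambda\sqrt\varepsilon$.

Now let $\varphi(X)=\max_{Y\in\Omega}f(X,Y)$, where $\Omega\subset E_m$ is compact. Define $R_\sigma$, $\Psi_\sigma$ and a call as before, with $Y$ in place of $i$. The continuous measure of stationarity introduced in [1] is

$$D(X)=\inf_{0\le\sigma\le1}h(\sigma)\Psi_\sigma(X).$$

We write $\tilde O$ for an estimate that holds up to the factor $(\ln(1/\varepsilon))^{1/6}$, with a constant independent of $n$.

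**Theorem 3.** *Let the functions $f(\cdot,Y)$ satisfy (1), let $\varphi(0)-\inf\varphi\le\Delta$, and let $f$ be Lipschitz in $Y$ uniformly in $X$. Then the following hold as $\varepsilon\to0$.*

*(a) For $\varepsilon^2\le\sigma\le1$, an (ε, σ)-stationary point is found in $\tilde O(H(\varepsilon,\sigma))$ calls.*

*(b) In $\tilde O(\varepsilon^{-11/6})$ calls one finds a point $X$ and a probability measure ν satisfying the approximate Kuhn–Tucker conditions*

$$\Big\|\int\nabla_Xf(X,Y)\,d\nu\Big\|\le\varepsilon,\qquad\int[\varphi(X)-f(X,Y)]\,d\nu\le\varepsilon.$$

*(c) A point with $D(X)\ge-\varepsilon$ is found in $\tilde O(\varepsilon^{-11/6})$ calls if $h(\sigma)=\sigma$, and in $\tilde O(\varepsilon^{-7/4})$ calls if $h(\sigma)=\sigma^2$. No deterministic method improves the latter exponent.*

*(d) If $\Omega_1\ni0$ is convex and compact, then in $\tilde O(\varepsilon^{-7/4})$ calls, with a constant depending also on its diameter, one finds $X\in\Omega_1$ such that*

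$$\min_{Z\in\Omega_1}\ \max_{Y\in R_{\sqrt\varepsilon}(X)}(\nabla_Xf(X,Y),Z-X)\ge-\varepsilon.$$

*Proof.* Replace Ω by a net of $O(\varepsilon^{-2m})$ points on which the maximum is within $\varepsilon^2/2$ of φ. Then $\Lambda=O(\ln(1/\varepsilon))$. Constant factors in the tolerances do not affect the estimates.

Part (a) follows from the upper bound just proved. Part (d) follows from (6), with σ of order $\sqrt\varepsilon$ and ρ chosen as above.

For (b), take $\rho=(\varepsilon^2/\Lambda)^{1/3}$ and $\sigma=4G\rho$. Then (3) holds for small ε, and the right side of (7) is $O(\varepsilon)$.

For (c), move the mass of ν outside $R_s(X)$ to a maximizing point. This gives

$$-\Psi_s(X)\le\Big\|\int\nabla_Xf\,d\nu\Big\|+G\,\nu(\Omega\setminus R_s(X)).$$

At the point from (b), Markov's inequality yields $-s\Psi_s\le(1+G)\varepsilon$ for all $s\le1$. At an $(\varepsilon,\sqrt\varepsilon)$-stationary point we get $-s^2\Psi_s\le(1+G)\varepsilon$. The last assertion follows from § 4, since $D=-\|\nabla f\|$ for a single function. ∎

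**§ 4.** We prove the lower bound in Theorem 1. As in [9], the functions reveal their variables in a fixed order. As in [13], quadratic chains slow this process down.

It suffices to construct examples with $L,M,G,\Delta$ bounded by absolute constants. Multiplying such an example by a small number puts it in the prescribed class and changes ε and σ by that same factor.

The usual rotation argument [9] does not suffice here. The examples need linear terms, and their gradients would disclose the hidden directions at the first call. We therefore conceal each linear term among many copies.

By a *model* we mean a family of functions on $E_q$ of the form

$$F_j(y),\qquad F_j(y)-y_i,\qquad F_j(y)+y_i-\kappa_i\qquad(i\in I_j).\tag{13}$$

Let $\tilde\varphi$ be its maximum. Consider points $X=(X_{i,d})$ with $1\le i\le q$ and $1\le d\le B$. Choose a nonzero vector $v_i$ in the $i$-th block of coordinates. Put $y_i=(v_i,X)$, and let $X^\perp$ be the component of $X$ orthogonal to all the $v_i$. The corresponding *realization* of the model consists of the functions

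$$F_j(y),\qquad F_j(y)-X_{i,d},\qquad F_j(y)+X_{i,d}-\kappa_i\qquad(i\in I_j,\ d\le B),\tag{14}$$

each increased by $\frac12\|X^\perp\|^2$.

**Lemma 1.** *Let $\varepsilon\le1$, $\sigma\le1/2$, $K\ge1$ and $3(\sigma+\varepsilon)\le\kappa_i\le K$. Put $\eta=\varepsilon/(20K)$ and $B=\lceil q/\eta^2\rceil$. Suppose that*

*(A) if $y_i=0$ for all $i>l$, then $\partial_iF_j(y)=0$ for all $i>l+2$ and all $j$;*

*(B) no point with $y_{q-1}=y_q=0$ is $(3\varepsilon,\sigma+2\varepsilon)$-stationary for the model.*

*Then every deterministic method making at most $q/2-1$ calls fails to return an (ε, σ)-stationary point for some realization with all $\|v_i\|\le1$.*

*Proof.* Choose $v_{2l-1}$ and $v_{2l}$ after the $l$-th query has been announced. Choose all remaining vectors after the output has been announced.

When $v_i$ is chosen, the $i$-th blocks of the announced points span a subspace of dimension at most $q$. Some basis vector $e_{i,d(i)}$ has a projection of length at most η on this subspace. Let $v_i$ be the component of that basis vector orthogonal to the subspace. Then

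$$\|v_i-e_{i,d(i)}\|\le\eta,\qquad v_{i,d(i)}=\|v_i\|^2\ge1-\eta^2.$$

At the $l$-th query $y_i=0$ for $i>2l-2$. By (A), the answer depends only on vectors already chosen, so the construction is consistent. At the output $X$ we have $y_{q-1}=y_q=0$.

Suppose that some weights on the σ-active functions at $X$ give a gradient Γ with $\|\Gamma\|\le\varepsilon$. Then

$$\Gamma=\sum_i\partial_iF(y)\,v_i+X^\perp+\mu.$$

Here $F$ is the weighted mean of the $F_j$, and μ is the weighted gradient of the linear terms, so $\|\mu\|_1\le1$. Hence $\|X^\perp+\mu^\perp\|\le\varepsilon$ and $\|X^\perp\|\le2$. Also

$$X_{i,d}=y_iv_{i,d}/\|v_i\|^2+X^\perp_{i,d},\qquad|X_{i,d(i)}-y_i|\le2\eta.\tag{15}$$

The maximum of the functions (14) is therefore at least $\tilde\varphi(y)-2\eta$.

Consider a function (14) with positive weight and $d\ne d(i)$. Call it a *false copy*. Let $w$ be the value of its affine term, and let $\epsilon=\pm1$ be the coefficient of $X_{i,d}$ in it. Since the function is σ-active,

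$$w\ge\max\{0,\,|y_i|-K\}-\sigma-2\eta.$$

On the other hand, $w\le|X_{i,d}|\le2\eta|y_i|+2$. Thus $|y_i|\le8K$.

Two affine terms with the same $(i,d)$ and opposite signs add up to $-\kappa_i$. They cannot both be at least $-\sigma-2\eta$. Hence $\epsilon\mu_{i,d}\ge0$, and so $\epsilon\mu^\perp_{i,d}\ge-2\eta$. Now (15) gives

$$w\le\epsilon X_{i,d}\le\varepsilon+18K\eta.$$

Consequently $F_j$ itself is $(\sigma+2\varepsilon)$-active for the model at $y$.

Give the weight of each false copy to its $F_j$. Give the weight of every other function to its counterpart in (13), which is $(\sigma+4\eta)$-active. The resulting model gradient has components

$$\partial_iF(y)+\mu_{i,d(i)}=\Big[(\Gamma,v_i)-\sum_{d\ne d(i)}v_{i,d}\,\mu_{i,d}\Big]\Big/\|v_i\|^2.$$

Its norm is at most $2\varepsilon+2\eta\le3\varepsilon$, contrary to (B). ∎

Fix an integer $K\ge1$ and put $\gamma=K^{-2}$. A *rod* is a group of consecutive coordinates $(a,w_1,\dots,w_K,b)$ with energy

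$$\frac12\sum_{l=0}^K(w_{l+1}-w_l)^2,\qquad w_0=a/\sqrt K,\quad w_{K+1}=b/\sqrt K.$$

Let $Q$ be the sum of the energies of all rods. Then $Q\ge0$ and $\|\nabla^2Q\|\le4$.

For $\alpha,\beta\in[-1,1]$, the *variation* $(\alpha,\beta)$ of a rod is the vector with $a=\alpha$, $b=\beta$ and $w_0,\dots,w_{K+1}$ in arithmetic progression. Its norm is at most $\sqrt3$. The derivative of $Q$ along it is

$$\frac{(\beta-\alpha)(b-a)}{K(K+1)},\qquad\text{where }\frac1{K(K+1)}\ge\frac\gamma2.\tag{16}$$

We begin with the case of one function, for which no novelty is claimed. Its links are those of [9].

Let χ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1/2,\infty)$. Put $\psi=2+\arctan$ and

$$U(b,a)=\chi(-b)\psi(-a)-\chi(b)\psi(a).$$

Both partial derivatives of $U$ are nonpositive, and $\partial_aU\le-1/2$ when $|b|\ge1/2$ and $|a|\le1$. Take $K^6$ rods, put $b_0=\gamma$, and let

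$$F=Q+\gamma^3\sum_tU(b_{t-1}/\gamma,\ a_t/\gamma).$$

The second and third derivatives of $F$, and $F(0)-\inf F$, are bounded by absolute constants. Condition (A) holds.

Suppose that the last coordinate vanishes, and let $t$ be the first index with $|b_t|<\gamma/2$. If $|a_t|\le\gamma$, the derivative of $F$ along the variation $(1,1)$ of the $t$-th rod is at most $-\gamma^2/2$. Otherwise $|a_t-b_t|>\gamma/2$. Then the variation $(1,0)$ or $(0,1)$ that raises the lower end gives a derivative at most $-\gamma^2/4$. In both cases $\|\nabla F\|>\gamma^2/10$.

Take $K=\lfloor(30\varepsilon)^{-1/4}\rfloor$ and apply Lemma 1 without linear terms; σ plays no role for one function. Since $q\ge K^7$,

$$T(\varepsilon,\sigma,1)\ge c\,\varepsilon^{-7/4}\quad\text{for every }\sigma.\tag{17}$$

We turn to the main construction. Let $0<\ell\le1/2000$, and put

$$S=\Big\lfloor\frac1{1000\ell}\Big\rfloor,\qquad k=\Big\lfloor\frac1{512\gamma\ell}\Big\rfloor,\qquad\omega(x)=\frac x{1+x}.$$

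The coordinates form $S$ consecutive *stages*. Stage $s$ consists of $k$ rods with ends $a_{s,t},b_{s,t}$, followed by one coordinate $c_s$. Its *constraints* are the affine functions

$$-a_{s,t},\quad a_{s,t}-\ell,\quad-b_{s,t},\quad b_{s,t}-\ell,\quad-c_s,\quad c_s-K.$$

Let $W_s$ be the maximum of zero and these functions. Put $r_0=1$ and

$$u_s=b_{s,k}+c_s,\qquad r_s=\omega(\gamma u_s^2),\qquad p_s=-\omega\Big(\gamma\sum_{t<k}(b_{s,t}+a_{s,t+1})^2\Big),$$

$$A_s=-2\ell s-\frac{r_s+r_{s-1}\sin a_{s,1}}{100}+\max\{p_s,-\ell\}+W_s,\qquad A_{S+1}=-2\ell(S+1),$$

$$\tilde\varphi=Q+\max_{1\le s\le S+1}A_s.$$

Expanding the three maxima gives a model of the form (13), and it satisfies (A).

All first, second and third derivatives of $x\mapsto\omega(\|x\|^2)$ are bounded independently of the dimension. The term $Q+\frac12\|X^\perp\|^2$ is common to all functions of a realization. Hence every realization with $\|v_i\|\le1$ satisfies (1) with absolute constants. It also satisfies $\varphi(0)-\inf\varphi\le2\ell S\le1$.

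**Lemma 2.** *Put $\varepsilon_1=\gamma\ell/1000$ and $\sigma_1=\ell/100$. At every $(\varepsilon_1,\sigma_1)$-stationary point of this model, $u_S\ne0$.*

*Proof.* Take weights on the $\sigma_1$-active functions such that their weighted sum $Q+\mathcal F$ has a gradient of norm at most $\varepsilon_1$. Let $\theta_s$ be the total weight of the functions arising from $A_s$. In an active function, the term selected from each maximum is within $\sigma_1$ of that maximum.

Divide the stages with $\theta_s>0$ into three classes. A stage is *violated* if $W_s>\sigma_1$. Otherwise it is *running* if $r_s>100\ell$, and *waiting* if $r_s\le100\ell$. The index $S+1$ also counts as waiting if its weight is positive.

1°. *The violated stages have total weight at most 0.07.*

In these stages mark a rod end, or $c_s$, with $+1$ if it exceeds its upper bound and with $-1$ if it is negative. Form a vector as follows. On a rod with two marks take the variation given by those marks. On a rod with one mark use that mark at both ends. At $c_s$ take its mark. All other components are zero.

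This vector has norm at most $2\sqrt{kS}$. By (16), the derivative of $Q$ along it is nonnegative. Each active function of a violated stage contains a constraint with positive value, and the derivative of that constraint is 1. If the function contains $p_s$, then $p_s\ge-\ell-\sigma_1$, so the argument of ω in $p_s$ is at most $2\ell$. The derivative of $p_s$ is then at most

$$4\gamma\sum_{t<k}|b_{s,t}+a_{s,t+1}|\le4\sqrt{2k\gamma\ell}\le\frac14$$

in absolute value. In any function of any stage, the fraction with denominator 100 has a derivative of absolute value at most 0.05. So three quarters of the total weight in question is at most $0.05+2\varepsilon_1\sqrt{kS}\le0.051$.

2°. *The running stages have total weight at most 0.08.*

If $W_s\le\sigma_1$, all rod ends of stage $s$ lie in $[-\sigma_1,\ell+\sigma_1]$. Therefore

$$-\ell/100\le p_s\le0,\qquad|A_s+2\ell s+r_s/100|\le\ell/10.\tag{18}$$

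In particular, all active functions of such a stage select $p_s$ rather than $-\ell$.

For a running stage, $A_s\ge A_{S+1}-\sigma_1$ gives $r_s\le100(2\ell S+\ell)\le1/4$. Together with $r_s>100\ell$ and $u_s\ge-2\sigma_1$, this yields

$$10K\sqrt\ell\le u_s\le K/\sqrt3.$$

So neither constraint on $c_s$ occurs in an active function, and $r_s'=dr_s/du_s\ge\gamma u_s\ge10\sqrt{\gamma\ell}$. Moreover,

$$\frac{\partial\mathcal F}{\partial c_s}=-\frac{r_s'}{100}\,(\theta_s+\theta_{s+1}\sin a_{s+1,1}),$$

where the last summand is omitted for $s=S$. Summing over the running stages and using Cauchy–Schwarz,

$$\sum(\theta_s+\theta_{s+1}\sin a_{s+1,1})\le10\,\varepsilon_1\sqrt{S/(\gamma\ell)}\le0.001.$$

If $\theta_{s+1}>0$, then $\sin a_{s+1,1}\ge-\sigma_1$ unless stage $s+1$ is violated. The assertion now follows from 1°.

3°. By (18), a waiting index satisfies $-2\ell s-1.1\ell\le A_s\le-2\ell s+0.1\ell$. These intervals are more than $\sigma_1$ apart. Hence there is exactly one waiting index $s$, and $\theta_s\ge3/4$.

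We claim that

$$r_{s-1}/100\ge\ell/2.\tag{19}$$

For $s=1$ this holds because $r_0=1$. For $s>1$ we have $|\sin a_{s-1,1}|\le\ell+W_{s-1}$, so

$$A_{s-1}\ge-2\ell(s-1)-r_{s-1}/100-1.01\ell.$$

Since $A_{s-1}\le A_s+\sigma_1$, (19) follows. If $s=S+1$, then (19) gives $u_S\ne0$. It remains to exclude $s\le S$.

4°. Suppose that $s\le S$, and omit this index from the coordinates. Call $-\partial\mathcal F/\partial y_i$ the *force* on $y_i$. The lower constraints contribute nonnegative forces. An upper constraint contributes only if its coordinate is at least the upper bound minus $\sigma_1$.

The other contributions are as follows. In the second and third of them, $\omega'\ge0.9$.

- On $a_1$ the force is $\theta_sr_{s-1}\cos(a_1)/100$. By (19), this is at least $\gamma\ell/4$.
- On $b_t$ and $a_{t+1}$, for $t<k$, it is $2\gamma\theta_s\omega'\cdot(b_t+a_{t+1})$. This is always at least $-4\gamma\sigma_1$, and it is at least $\gamma\ell/4$ if $b_t\ge\ell/2$.
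- On $b_k$ and $c$ it is $2\gamma\theta'\omega'\cdot(b_k+c)/100$, where $\theta'=\theta_s+\theta_{s+1}\sin a_{s+1,1}\in[1/2,1]$. This is always at least $-4\gamma\sigma_1$, and it is at least $\gamma\ell/250$ if $b_k\ge\ell/2$.

Suppose that $b_t<\ell/2$ for some $t$, and take the first such $t$. If $a_t<\ell-\sigma_1$, the derivative of $Q+\mathcal F$ along the variation $(1,1)$ of the $t$-th rod is at most

$$-\gamma\ell/4+4\gamma\sigma_1<-\gamma\ell/5.$$

If $a_t\ge\ell-\sigma_1$, then by (16) the derivative along the variation $(0,1)$ is at most

$$-0.245\,\gamma\ell+4\gamma\sigma_1<-\gamma\ell/5.$$

Both are impossible, since these derivatives are at least $-\sqrt3\,\varepsilon_1$.

Thus $b_k\ge\ell/2$. Since $r_s\le1/20$, we have $c<K/2$, so the upper constraint on $c$ contributes nothing. The force on $c$ is then at least $\gamma\ell/250>\varepsilon_1$. As $Q$ does not depend on $c$, this is a contradiction. ∎

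Now let $15\varepsilon\le\sigma\le1/400000$, and put

$$\ell=200\sigma,\qquad K=\big\lfloor\sqrt{\sigma/(15\varepsilon)}\big\rfloor.$$

Then $3\varepsilon\le\varepsilon_1$ and $\sigma+2\varepsilon\le\sigma_1$, so Lemma 2 gives condition (B). The number of coordinates $q=S(k(K+2)+1)$ has the order $K^3/\ell^2$, that is, $\varepsilon^{-3/2}\sigma^{-1/2}$. A realization has $O(qB)=O(\varepsilon^{-7})$ functions. By Lemma 1, for small ε and $N\ge\varepsilon^{-8}$,

$$T(\varepsilon,\sigma,N)\ge c\,\varepsilon^{-3/2}\sigma^{-1/2}.$$

The quantity $T$ does not increase with σ, so $T\ge c\,\varepsilon^{-2}$ for $\sigma\le15\varepsilon$. Together with (17), this completes the proof of Theorem 1. ∎

**Remark 2.** In the last construction the derivatives of every fixed order greater than one are bounded independently of ε and σ. Further smoothness of the $f_i$ therefore cannot improve the exponents of Theorem 1 for $\sigma\le\sqrt\varepsilon$.

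**Remark 3.** The lower bounds are proved for deterministic methods only. Apart from (17), they use a number of functions that grows as a power of $1/\varepsilon$. The exact complexity for fixed $N>1$ and $\sigma\ll\sqrt\varepsilon$ is not determined here, nor is the optimality of the exponent 11/6 in Theorem 3.

## REFERENCES

1. V. F. Demyanov, On the minimax problem, *Dokl. Akad. Nauk SSSR* (1969).
2. B. N. Pshenichnyi, *The Linearization Method for Constrained Optimization*, Springer, 1994.
3. C. Cartis, N. I. M. Gould, Ph. L. Toint, *SIAM J. Optim.*, 21, 1721 (2011).
4. D. Drusvyatskiy, C. Paquette, *Math. Program.*, 178, 503 (2019).
5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty", *Proc. ICML* (2017).
6. H. Li, Z. Lin, Restarted nonconvex accelerated gradient descent, *J. Mach. Learn. Res.*, 24 (2023).
7. N. Marumo, A. Takeda, Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians, arXiv:2303.01073.
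8. Y. Xie, S. J. Wright, Complexity of a projected Newton-CG method for optimization with bounds, *Math. Program.* (2024).
9. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, *Math. Program.*, 184, 71 (2020); 185, 315 (2021).
10. D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, preprint (2026; cited from memory).
11. S. Pan, T. Zheng, J. Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235.
12. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball, *Proc. COLT* (2021).
13. H. Li, Y. Tian, J. Zhang, A. Jadbabaie, *Proc. NeurIPS* (2021); S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He, *Proc. UAI* (2021).
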